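# THE ENTROPY IN LEARNING THEORY. A SHORT PROOF OF THE ERROR ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konyagin and Temlyakov [KT] constructed estimators for a regression function $f_\rho$ from a class $W$ whose entropy numbers in the $L_2(\rho_X)$ norm decay like $n^{-r}$. They bounded both the error of the estimator and the deviation of its empirical error from the least possible error. We give a short self-contained proof of their theorem. It compares every element of one net with one fixed element of that net, using only the inequality $e^u\le 1+u+u^2$, Markov's inequality and a union bound. The argument is the same for all $r>0$ and loses no logarithmic factors. It also gives the theorems of [KT] on piecewise constant estimators.

## 1. Introduction

This paper concerns regression with random design in the setting of Cucker and Smale [CS]. Let $\rho$ be a Borel probability measure on $Z=X\times Y$, where $X\subset\mathbb R^d$ and $Y\subset\mathbb R$ are Borel sets. Write $\rho_X$ for its marginal on $X$, $\|\cdot\|$ for the norm of $L_2(\rho_X)$, and $f_\rho(x):=E(y\mid x)$ for the *regression function*. The data $z=(z_1,\dots,z_m)$ consist of independent points $z_i=(x_i,y_i)$ with law $\rho$. The *error* and the *empirical error* of a function $f$ are

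$$\mathcal E(f):=\int_Z(f(x)-y)^2\,d\rho,\qquad \mathcal E_z(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$

Since $y-f_\rho(x)$ has conditional mean zero, expanding the square gives

$$\Delta(f):=\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2. \tag{1.1}$$

For a finite set $\mathcal H$ of functions, $f_{z,\mathcal H}$ denotes a minimizer of $\mathcal E_z$ on $\mathcal H$, with ties broken in a fixed order.

A set $\mathcal H\subset W$ is a *$\delta$-net* of a class $W\subset L_2(\rho_X)$ if every element of $W$ lies within distance $\delta$ of an element of $\mathcal H$. The *entropy number* $\epsilon_n(W,L_2(\rho_X))$ is the infimum of those $\delta$ for which $W$ has a $\delta$-net with at most $2^n$ elements. The hypotheses, with $M,D,r>0$, are

$$|f(x)-y|\le M\quad\text{a.e., for each } f\in W, \tag{1.2}$$

$$\epsilon_n(W,L_2(\rho_X))\le Dn^{-r},\qquad n=1,2,\dots. \tag{1.3}$$

Knowing $W$ and $\rho_X$, one looks for an estimator $f_z$ that with high probability satisfies

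$$\mathcal E(f_z)-\mathcal E(f_\rho)\le 3\eta, \tag{1.4}$$

$$|\mathcal E_z(f_z)-\mathcal E(f_\rho)|\le 4\eta. \tag{1.5}$$

Throughout, $m\ge2$ and $[a]$ is the integer part of $a$. The positive constants $C(\cdot)$, $c(\cdot)$, $A_0(\cdot)$ depend only on the parameters shown. The main result of [KT] consists of Theorems 1.4 and 1.6 of that paper, which we state together.

**Theorem 1.1 [KT].** *Suppose that $f_\rho\in W$ and that (1.2), (1.3) hold. Put*

$$
\begin{array}{lll}
\eta=A^{1/2}(\ln m/m)^{1/2}, & \gamma=c(M)A, & \text{if } r>1/2,\\[3pt]
\eta=A((\ln m)^3/m)^{1/2}, & \gamma=c(M,D)A^2, & \text{if } r=1/2,\\[3pt]
\eta=A(\ln m/m)^{\frac{2r}{1+2r}}, & \gamma=c(M,D,r)A^{1+\frac1{2r}}, & \text{if } r<1/2,
\end{array}
$$

*where $A\ge2$ in the first case and $A\ge A_0(M,D,r)$ in the other two. Then there is an estimator $f_z$ for which each of (1.4), (1.5) holds with probability at least $1-C(M,D,r)m^{-\gamma}$.*

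In [KT] it is also assumed that $\|f\|\le D$ on $W$, and that $m\ge C(A,M)$ when $r<1/2$. We need neither assumption. In Section 2 we prove the following stronger statement. Theorem 1.1 follows from it in Section 3 by substituting the three values of $\eta$.

**Theorem 1.2.** *Suppose that $f_\rho\in W$ and that (1.2), (1.3) hold. Let $B:=\max(D^2,64M^2)$. There is a finite set $\mathcal H\subset W$, depending only on $W,\rho_X,m,D,r$, such that for $f_z:=f_{z,\mathcal H}$ and every*

$$\eta\ge Bm^{-\frac{2r}{1+2r}} \tag{1.6}$$

*we have*

$$\mathrm{Prob}_{z\in Z^m}\{\text{(1.4) holds}\}\ge 1-2\exp\left(-\frac{m\eta}{64M^2}\right), \tag{1.7}$$

$$\mathrm{Prob}_{z\in Z^m}\{\text{(1.4) and (1.5) hold}\}\ge 1-4\exp\left(-\frac{m\eta^2}{64M^4}\right). \tag{1.8}$$

Let us compare the proof with earlier ones. Konyagin and Temlyakov also minimize $\mathcal E_z$ over a net. They show that $|\mathcal E(f)-\mathcal E_z(f)|\le\eta$ on the whole net. This takes Bernstein's inequality and chaining through a sequence of coarser nets, with different weights according to whether $\sum n^{-1/2}\epsilon_n$ converges.

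Neither the rate $m^{-2r/(1+2r)}$ nor the possibility of avoiding chaining is new; see [Bi], [T], [RST] for the rate. The shortest earlier routes to (1.4) that we know go through an oracle inequality for a finite class, and they are of two kinds.

1. Barron [Ba] compares each function with $f_\rho$. A Bernstein-type inequality gives a uniform lower bound for $\mathcal E_z(f)-\mathcal E_z(f_\rho)$. A second application gives an upper bound for this difference at a good approximant $h$, and the two bounds are combined. The proof of Theorem 6 in [Z] follows this scheme for nets.
2. Massart's analysis of hold-out ([M, Chapter 8], see also [BM]) compares $f$ directly with $h$ by Bernstein's inequality. The square root of the variance that appears must then be absorbed into the errors.

We take the direct comparison from the second route. In place of Bernstein's inequality we use the elementary exponential moment bound from the proof of Theorem 1 in [BLLRS], with a fixed parameter and without centering. No square root arises, and $\mathcal E_z(f_\rho)$ is never estimated. The outcome is the single line (2.3). It gives (1.4), and it also reduces (1.5) to a statement about the one fixed function $h$. Thus the individual devices are known, and the gain over these two routes is a saving of steps and prerequisites rather than a new method. The uniform deviation bounds of [KT] (Theorems 2.2 and 3.2 there) are neither used nor reproved.

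The remaining results announced in the introduction of [KT] concern estimators that do not depend on $\rho_X$. For each $n$ let $p_n$ be a partition of $X$ into $n$ Borel sets, and let $L_n$ be the space of functions constant on its cells. In Section 4 we obtain the following theorem from the same comparison.

**Theorem 1.3.** *Suppose that $|y|\le M$ a.e. There is an estimator $f_z$, depending only on $m$, $M$ and $\{p_n\}$, with the following property. If for some $D,r>0$*

$$\inf_{g\in L_n}\|f_\rho-g\|\le Dn^{-r},\qquad n=1,2,\dots,$$

*then for every $A\ge\max(2,4096M^2)$*

$$\mathrm{Prob}_{z\in Z^m}\left\{\|f_z-f_\rho\|^2\le(1+D^2)A\left(\frac{\ln m}{m}\right)^{\frac{2r}{1+2r}}\right\}\ge1-\exp\left(-\frac{A\,(m(\ln m)^{2r})^{\frac1{1+2r}}}{512M^2}\right).$$

This contains Theorem 1.7 of [KT]. Since $(m(\ln m)^{2r})^{1/(1+2r)}\ge\ln m$, it also contains their Theorem 1.8 on universal estimators, without the restriction $r\le1/2$. For earlier adaptive results of this kind see [Ba] and [GKKW, Chapter 12].

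## 2. The case of arbitrary $r>0$

We begin with the standard exponential moment bound (compare [BLLRS]).

**Lemma 2.1.** *Let $\xi$ be a random variable on $Z$, and let $\lambda>0$ satisfy $|\lambda\xi|\le1$ a.e. Then for $t>0$*

$$\mathrm{Prob}_{z\in Z^m}\Big\{\frac1m\sum_{i=1}^m\xi(z_i)>E(\xi)+\lambda E(\xi^2)+t\Big\}\le e^{-\lambda mt}.$$

*Proof.* For $|u|\le1$ we have $e^u\le1+u+u^2$, because $\sum_{k\ge2}1/k!<1$. By independence,

$$E\exp\Big(\lambda\sum_{i=1}^m\xi(z_i)\Big)\le\big(1+\lambda E(\xi)+\lambda^2E(\xi^2)\big)^m\le\exp\big(\lambda m(E(\xi)+\lambda E(\xi^2))\big).$$

Markov's inequality finishes the proof. $\square$

**Lemma 2.2.** *Let $|f(x)-y|\le M$ and $|h(x)-y|\le M$ a.e., and let $t>0$. Then with probability at least $1-\exp(-mt/(32M^2))$*

$$\mathcal E_z(h)-\mathcal E_z(f)\le\tfrac54\Delta(h)-\tfrac34\Delta(f)+t. \tag{2.1}$$

*Proof.* Let $\xi:=(h-y)^2-(f-y)^2=(h-f)(h+f-2y)$. Then $|\xi|\le M^2$, and by (1.1)

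$$E(\xi)=\Delta(h)-\Delta(f),\qquad E(\xi^2)\le4M^2\|h-f\|^2\le8M^2(\Delta(h)+\Delta(f)).$$

Apply Lemma 2.1 with $\lambda=1/(32M^2)$. $\square$

*Proof of Theorem 1.2.* The errors in (1.4) and (1.5) almost surely lie in $[0,M^2]$, so we may assume $\eta\le M^2$.

Let $n:=[m^{1/(1+2r)}]+1$ and $\delta:=Dm^{-r/(1+2r)}$. Since $\delta>Dn^{-r}$, the class $W$ has a $\delta$-net $\mathcal H$ with at most $2^n$ elements. Fix $h\in\mathcal H$ with $\|h-f_\rho\|\le\delta$. By (1.6),

$$\Delta(h)\le\eta,\qquad \#\mathcal H\le2\exp\big(m^{\frac1{1+2r}}\big)\le2\exp\left(\frac{m\eta}{64M^2}\right). \tag{2.2}$$

Apply Lemma 2.2 with $t=\eta$ to each $f\in\mathcal H$. By (2.2), with probability at least $1-2\exp(-m\eta/(64M^2))$ inequality (2.1) holds for all of them, and in particular for the minimizer $f_z$. In that event

$$0\le\mathcal E_z(h)-\mathcal E_z(f_z)\le\tfrac34\big(3\eta-\Delta(f_z)\big)\le\tfrac94\eta. \tag{2.3}$$

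Hence $\Delta(f_z)\le3\eta$, which proves (1.7).

Next, Lemma 2.1 with $\xi=\pm(h-y)^2$, $\lambda=\eta/(2M^4)$ and $t=\eta/2$ shows that $|\mathcal E_z(h)-\mathcal E(h)|\le\eta$ with probability at least $1-2\exp(-m\eta^2/(4M^4))$. When this and (2.3) both hold, the three terms in

$$\mathcal E_z(f_z)-\mathcal E(f_\rho)=\big(\mathcal E_z(f_z)-\mathcal E_z(h)\big)+\big(\mathcal E_z(h)-\mathcal E(h)\big)+\Delta(h)$$

lie in $[-\frac94\eta,0]$, $[-\eta,\eta]$ and $[0,\eta]$ respectively. This gives (1.5). Since $\eta\le M^2$, each of the two exceptional probabilities is at most $2\exp(-m\eta^2/(64M^4))$, and (1.8) follows. $\square$

## 3. Some specifications of $\eta$

*Proof of Theorem 1.1.* We use the estimator of Theorem 1.2, which does not depend on $A$. Put $c_0:=1/(64M^4)$. Under (1.6) the probability that (1.4) or (1.5) fails is at most $4\exp(-c_0m\eta^2)$. As before, we may assume $\eta\le M^2$.

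Let $r>1/2$, so that $m\eta^2=A\ln m$. We take $\gamma=c_0A$ and $C=4\exp(c_0B^2)$. If $A\ln m\ge B^2$, then $\eta\ge Bm^{-1/2}$, so (1.6) holds and the assertion follows. Otherwise $Cm^{-\gamma}>1$ and there is nothing to prove.

Let $r\le1/2$. Since $(\ln2)^{3/2}>1/2$, we have $\eta\ge\frac12Am^{-2r/(1+2r)}$. Thus (1.6) holds for $A\ge A_0:=\max(2,2B)$. For $r=1/2$,

$$m\eta^2=A^2(\ln m)^3\ge\tfrac14A^2\ln m.$$

For $r<1/2$, the inequality $\eta\le M^2$ gives

$$m\eta^2\ge M^{2-\frac1r}\,m\eta^{1+\frac1{2r}}=M^{2-\frac1r}A^{1+\frac1{2r}}\ln m. \tag{3.1}$$

In both cases the assertion follows with $C=4$. $\square$

**Remark 3.1.** The versions of Theorem 1.1 with a free parameter $\eta$, Theorems 2.3 and 3.3 of [KT], follow as well. Condition (1.6) reads $m\eta^{1+1/(2r)}\ge B^{1+1/(2r)}$, so (1.8) and the inequality in (3.1) give their Theorem 3.3. Their Theorem 2.3 assumes $S:=\sum_k k^{-1/2}\epsilon_k<\infty$ in place of (1.3). Monotonicity of $\epsilon_k$ then gives $\epsilon_n\le Sn^{-1/2}$. Theorem 1.2 with $r=1/2$ and $D=S+1$ therefore bounds the probability of failure by $4\exp(c_0B^2)\exp(-c_0m\eta^2)$ for every $\eta>0$.

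## 4. Error estimates for a universal estimator

Here we combine Lemma 2.2 with Barron's complexity penalty [Ba]. The penalty is chosen to make a union bound over countably many functions converge.

*Proof of Theorem 1.3.* Let $\mathcal H_j$ consist of the functions in $L_j$ with values in $\{lM/m:\ l\in\mathbb Z,\ |l|\le m\}$. Then $\#\mathcal H_j\le(2m+1)^j\le m^{3j}$, and $|f(x)-y|\le2M$ a.e. for $f\in\mathcal H_j$. Put

$$\pi_j:=512M^2j\,\frac{\ln m}{m}.$$

Let the pair $(k,f_z)$ minimize $\mathcal E_z(f)+\pi_j$ over all $j\ge1$ and $f\in\mathcal H_j$, with ties broken in a fixed order. The minimum exists because $\pi_j\to\infty$.

To analyse this estimator, set

$$s:=(\ln m/m)^{\frac{2r}{1+2r}},\qquad n:=\big[(m/\ln m)^{\frac1{1+2r}}\big]+1,\qquad t:=As/4.$$

Then $n^{-2r}\le s$ and $\pi_n\le1024M^2s$. The orthogonal projection of $f_\rho$ onto $L_n$ is given by the averages of $f_\rho$ over the cells (take $0$ on null cells), and these lie in $[-M,M]$. Rounding them to the grid gives $h\in\mathcal H_n$. By orthogonality,

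$$\Delta(h)\le D^2s+M^2/m^2\le D^2s+\tfrac25\pi_n. \tag{4.1}$$

For every $j$ and every $f\in\mathcal H_j$, apply Lemma 2.2 with $2M$ in place of $M$ and $t+\pi_j$ in place of $t$. The total exceptional probability is at most

$$\exp\left(-\frac{mt}{128M^2}\right)\sum_{j\ge1}m^{3j}m^{-4j}\le\exp\left(-\frac{Ams}{512M^2}\right),$$

and $ms=(m(\ln m)^{2r})^{1/(1+2r)}$. Outside the exceptional event, the choice of $(k,f_z)$ gives

$$\pi_k-\pi_n\le\mathcal E_z(h)-\mathcal E_z(f_z)\le\tfrac54\Delta(h)-\tfrac34\Delta(f_z)+t+\pi_k.$$

Cancelling $\pi_k$ and using (4.1), we obtain

$$\Delta(f_z)\le2(D^2s+\pi_n+t)\le\big(2D^2+2048M^2+A/2\big)s\le(1+D^2)As.\qquad\square$$

## References

[Ba] A.R. Barron, *Complexity regularization with application to artificial neural networks*, in: Nonparametric Functional Estimation and Related Topics (G. Roussas, ed.), Kluwer, 1991, 561–576.

[Bi] L. Birgé, *Model selection via testing: an alternative to (penalized) maximum likelihood estimators*, Ann. Inst. H. Poincaré Probab. Statist. **42** (2006), 273–325.

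[BLLRS] A. Beygelzimer, J. Langford, L. Li, L. Reyzin and R.E. Schapire, *Contextual bandit algorithms with supervised learning guarantees*, Proceedings of AISTATS (2011); arXiv:1002.4058.

[BM] G. Blanchard and P. Massart, *Discussion: Local Rademacher complexities and oracle inequalities in risk minimization*, Ann. Statist. **34** (2006), 2664–2671.

[CS] F. Cucker and S. Smale, *On the mathematical foundations of learning*, Bull. Amer. Math. Soc. **39** (2002), 1–49.

[GKKW] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[KT] S.V. Konyagin and V.N. Temlyakov, *The entropy in the learning theory. Error estimates*, IMI Preprint 2004:09, University of South Carolina; published in Constr. Approx. **25** (2007), 1–27. Theorem numbers refer to the preprint.

[M] P. Massart, *Concentration Inequalities and Model Selection*, Lecture Notes in Math. **1896**, Springer, 2007.

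[RST] A. Rakhlin, K. Sridharan and A.B. Tsybakov, *Empirical entropy, minimax regret and minimax risk*, Bernoulli **23** (2017), 789–824.

[T] V.N. Temlyakov, *Approximation in learning theory*, Constr. Approx. **27** (2008), 33–74.

[Z] N. Zhivotovskiy, *Optimal learning via local entropies and sample compression*, Proceedings of COLT (2017); arXiv:1706.01124.
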